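\documentclass[11pt]{article}
\usepackage[centering,top=1.3in,bottom=1.2in,left=1.1in,right=1.1in]{geometry}
\usepackage{palatino}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{Statistical Convergence to a Spurious Critical Point\\ on the Rank-one Matrix Manifold under Large Rescaled Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent\textbf{Abstract.}
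Hou, Li and Zhang studied Riemannian gradient descent for $\frac12\|Z-X\|_F^2$ on the rank-$r$ positive semi-definite matrices, with the rescaled step size $\alpha\sigma_r(Z_k)$. They showed that it almost surely does not converge to a spurious critical point of rank $r-1$, however large $\alpha$ is. We prove that in this statement convergence cannot be replaced by accumulation, or even by convergence of time averages, and we find the exact threshold for $r=1$. Let $d$ be the nonzero eigenvalue of $X$. If $\alpha d<3$, almost every orbit eventually keeps a fixed distance from the spurious critical point. If $\alpha d>3$, a range in which $X$ is itself unstable, the orbits from a set of positive measure escape and return forever. They spend all but $O(K^{3/4})$ of their first $K$ iterations in any given neighborhood of the spurious point. The probability of this behavior tends to one as the scale of a random initialization tends to zero. For $r\ge2$ we obtain the same behavior under an eigenvalue gap, for random rank-increasing warm starts, which lie in a set of measure zero.

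\medskip
\noindent\textbf{AMS subject classifications.} 65K10, 90C26, 37C29, 37C40
\par}

\section{Introduction}

Riemannian gradient descent is a standard method for optimization under a rank constraint. Its global analysis is delicate, because a sequence of rank-$r$ matrices can approach a matrix of smaller rank. Let $\M_r$ be the manifold of $n\times n$ symmetric positive semi-definite (SPSD) matrices of rank $r$, let $X\in\M_r$, and let $f(Z)=\frac12\|Z-X\|_F^2$. Deleting some eigen components of $X$ gives a \emph{spurious critical point} $Z_\#$ on the boundary of $\M_r$. The Riemannian gradient tends to zero along certain sequences that converge to $Z_\#$, although $Z_\#$ is not a local minimizer.

Hou, Li and Zhang \cite{HLZ} removed the singularity at the spurious critical points of rank $r-1$ by multiplying the gradient by the smallest nonzero eigenvalue $\sigma_r(Z)$. In discrete time this gives the iteration
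\begin{equation}\label{eq:RGD}
Z_{k+1}=R\big(Z_k-\alpha\,\sigma_r(Z_k)\,\grad f(Z_k)\big),
\end{equation}
where $R$ is the metric projection onto $\overline{\M_r}$. According to \cite[Lemma 4.1]{HLZ}, if $X$ has distinct eigenvalues and the iterates remain in $\M_r$, then convergence to such a point has probability zero for \emph{every} $\alpha>0$. The absence of an upper bound on $\alpha$ is emphasized in \cite[Remark 4.2 and Section 6]{HLZ}. The experiments in \cite[Section 5]{HLZ} suggest something stronger: $\sigma_r(Z_k)$ stays bounded below, so that the step sizes do not diminish.

The stronger property is the one needed to disregard the boundary of $\M_r$, and it does not follow from non-convergence. For large $\alpha$, \eqref{eq:RGD} is not a descent method, so an orbit that has left a spurious point may come back.

In this paper we determine, for $r=1$, the threshold at which the stronger property is lost. Here $Z_\#=0$ is the only spurious critical point. Write $d=\|X\|_F$.
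\begin{enumerate}[label=(\arabic*)]
\item If $\alpha d<3$, then for almost every $Z_0$, $\liminf_k\|Z_k-Z_\#\|_F$ is at least a positive constant independent of $Z_0$ (Theorem \ref{thm:sub}).
\item If $\alpha d>3$, then for all $Z_0$ in a set of positive measure the iterates remain in $\M_1$ and do not converge, and yet
\[
\frac1K\sum_{k<K}\|Z_k-Z_\#\|_F=O(K^{-1/4}).
\]
The probability of this event tends to one as the initialization scale tends to zero. It also tends to one as $n\to\infty$, for a uniformly random direction and an independent scale with a fixed density on $(1/\alpha,\infty)$ (Theorem \ref{thm:main}).
\end{enumerate}
Thus a point that is almost surely escaped can still attract the time averages. The ground truth is linearly unstable once $\alpha d>2$, so failure to converge to $X$ in (2) is expected. Instability alone does not explain where the iterates go, as (1) shows for $2<\alpha d<3$. Corollary \ref{cor:rank} transfers (2) to every rank for warm starts, under an eigenvalue gap.

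The following example shows the mechanism.

\begin{example}\label{ex:main}
Let $n=2$, $X=\operatorname{diag}(1,0)$ and $\alpha=4$. On the matrices $\operatorname{diag}(\sigma,0)$ with $0<\sigma<\frac54$, the iteration is the logistic map $\sigma\mapsto\sigma(5-4\sigma)$. It overshoots, sending $\frac12$ to $\frac32$. Now take $Z=\frac32uu^\top$ with $u=(\cos\epsilon,\sin\epsilon)^\top$. In an orthonormal basis whose first vector is $u$, the matrix to be retracted is
\[
\begin{pmatrix}-\frac32+O(\epsilon^2)&6\epsilon+O(\epsilon^3)\\[2pt] 6\epsilon+O(\epsilon^3)&0\end{pmatrix}.
\]
The retraction discards the negative eigenvalue. What remains has eigenvalue about $24\epsilon^2$, and its range makes an angle of about $5\epsilon$ with the \emph{kernel} of $X$. Hence one step takes a matrix that is almost aligned with $X$ to one that is almost on the stable set of $Z_\#=0$.

The orbit then escapes again. We will see that when it is back at unit size, its angle with the range of $X$ is of order $\epsilon^2$. If it overshoots in the same way once more, it falls to size $\epsilon^4$, and the next escape takes twice as long.
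\end{example}

The difficulty is to repeat this forever. Between two falls the orbit follows a chaotic map, and certain values of $\sigma$ break the pattern. The only randomness is in $Z_0$, and every passage through the fold of the logistic map concentrates its law. The direct bound on the logarithm of the density doubles in each round. The length of the rounds also doubles, so this bound is too weak for our purpose. We use a monotonicity property of the escape to show that each fold affects the distribution of $\sigma$ only after a delay of one round. This replaces doubling by Fibonacci growth, which is slow enough.

\subsection{Related work}

\noindent\textbf{Spurious critical points and apocalypses.}
The closest work is \cite{HLZ}, from which we take the setting and the iteration \eqref{eq:RGD}. High-probability convergence for small constant steps, under assumptions on the trajectory, is studied in \cite{HLZfast}. Levin, Kileel and Boumal \cite{LKB} construct a polynomial cost and a particular initial point from which a line-search version of the method converges to a non-stationary matrix of lower rank. They call this an apocalypse. First-order methods that rule out such accumulation points are given in \cite{OGA}. Our orbits contain apocalyptic subsequences, for the plain least squares loss and for a set of initial points of positive measure.

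\medskip
\noindent\textbf{Saddle avoidance with large steps.}
The avoidance theorem of Lee et al.\ \cite{Lee} has been extended to almost every constant step size and to non-constant schedules \cite{MB25,MB26}. Like \cite{HLZ}, these results concern the limit of the sequence. Chaos under large steps is established for quadratic regression in \cite{Chen}, and for scalar factorization problems in \cite{LM}, where the set of initial points converging to the saddle is intricate but has measure zero. Sampling noise can make a local maximum attracting \cite{Ziyin}. We do not know of an earlier proof that a deterministic gradient method has time averages converging, with positive probability, to a non-minimizing critical point that it almost surely avoids as a limit.

\medskip
\noindent\textbf{Unstable points that attract time averages.}
In dynamics, it is classical that orbits approaching a homoclinic or heteroclinic cycle spend most of their time near its saddles \cite{Gau}. For special quadratic maps, the time averages of almost every orbit concentrate at a repelling fixed point \cite{HK}. Cycles that involve chaotic sets are studied in \cite{Ash,Del}. Our mechanism belongs to this family. Discarding, at each stage, the orbits that come too close to a critical set is an idea borrowed from the parameter exclusion method \cite{BC,Jak}. Our proofs do not rely on any theorem from these papers.

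\subsection{Organization of this paper}
Section \ref{sec:prelim} reduces the iteration to a planar map and records an estimate for the logistic map. Section \ref{sec:main} states and proves the main result, for $\alpha d>3$. Section \ref{sec:sub} treats $\alpha d<3$. Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.}
The field $\F$ is $\R$ or $\mathbb{C}$, and $(\cdot)^*$ is the conjugate transpose. Measure and density on $\M_r$ refer to its Riemannian volume. A prime marks the value of a quantity after one iteration. We put
\[
a=\alpha d,\qquad \mu=1+a,\qquad L(y)=y(\mu-y).
\]
Unless stated otherwise, the positive constants $c$ and $C$, the constants in $O(\cdot)$, and the thresholds implied by ``small'' and ``large'' depend only on $a$.

\subsection{Manifold setting}
Let $Z\in\M_r$ and let $P$ be the orthogonal projector onto its range. Then
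\[
\grad f(Z)=Z-(PX+XP-PXP).
\]
As in \cite[Definition 2.3]{HLZ}, $R(Y)$ is the point of $\overline{\M_r}=\{Z\succcurlyeq0:\operatorname{rank}Z\le r\}$ nearest to $Y$ in the Frobenius norm. The matrix retracted in \eqref{eq:RGD} vanishes as a quadratic form on $\ker Z_k$, so it has at most $r$ positive eigenvalues. Its retraction is therefore its positive part.

\begin{definition}[Capture]\label{def:capture}
An orbit $\{Z_k\}$ of \eqref{eq:RGD} is \emph{captured} by a spurious critical point $Z_\#$ if it is bounded, remains in $\M_r$, and has the following properties for some $C_0,c_0>0$, which may depend on the orbit:
\begin{enumerate}[label=(C\arabic*)]
\item $\sum_{k<K}\|Z_k-Z_\#\|_F\le C_0K^{3/4}$ for all $K\ge1$;
\item $\min_{k<K}\big(\|Z_k-Z_\#\|_F+\|\grad f(Z_k)\|_F\big)\le C_0e^{-c_0K}$ for all $K\ge1$;
\item $\|Z_k-Z_\#\|_F>\|X-Z_\#\|_F$ for infinitely many $k$.
\end{enumerate}
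\end{definition}

By (C1), at most $C_0K^{3/4}/\epsilon$ of the first $K$ iterates are farther than $\epsilon$ from $Z_\#$. In particular, the averaged iterates converge to $Z_\#$, and the empirical measures converge weakly to the Dirac mass at $Z_\#$. Since $\sigma_r(Z_k)\le\|Z_k-Z_\#\|_F$, the average step size tends to zero. By (C3), the orbit nevertheless does not converge to $Z_\#$, so capture is consistent with \cite[Lemma 4.1]{HLZ}.

\subsection{Reduction to a planar map}
Let $r=1$, $n\ge2$, $X=d\,xx^*$ and $Z=\sigma uu^*$, where $x$ and $u$ are unit vectors. Define $\theta\in[0,\frac\pi2]$ by $\cos\theta=|x^*u|$, and set
\[
y=\alpha\sigma,\qquad A=a\cos^2\theta,\qquad B=a\sin^2\theta=a-A.
\]
Let $\lambda\ge0$ be the larger root of
\begin{equation}\label{eq:char}
\lambda^2-(1+A-y)\lambda-AB=0,
\end{equation}
and put $p=\lambda+B$ and $q=\lambda-A$. Note that $p=q+a$.

\begin{lemma}[Planar map]\label{lem:planar}
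We have $1+A-y\le\lambda\le\mu$. If $\lambda>0$, which is the case whenever $0<\theta<\frac\pi2$, then $Z'\in\M_1$ and
\begin{gather}
y'=y\lambda,\qquad A'=\frac{Ap^2}{\lambda^2+AB},\qquad B'=\frac{Bq^2}{\lambda^2+AB},\label{eq:map}\\
q=1-y+\frac{AB}\lambda,\qquad pq=\lambda(1-y+B).\label{eq:ident}
\end{gather}
\end{lemma}

\begin{proof}
The other root of \eqref{eq:char} is nonpositive and the roots add up to $1+A-y$, which gives the lower bound. At $\mu$ the quadratic takes the value $\mu(B+y)-AB\ge0$, which gives the upper bound.

After multiplying $u$ by a unit scalar, write $x=\cos\theta\,u+\sin\theta\,v$ with a unit vector $v\perp u$. The matrix $Z-y\grad f(Z)$ is supported on the span of $u$ and $v$, where it equals
\[
\sigma\begin{pmatrix}1+A-y&\sqrt{AB}\\ \sqrt{AB}&0\end{pmatrix}.
\]
Its positive eigenvalue is $\sigma\lambda$, with eigenvector $\lambda u+\sqrt{AB}\,v$. The components of this vector along $x$ and along $\sin\theta\,u-\cos\theta\,v$ are $p\cos\theta$ and $q\sin\theta$. This proves \eqref{eq:map}. Both identities in \eqref{eq:ident} are rearrangements of \eqref{eq:char}.
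\end{proof}

For $0<\theta<\frac\pi2$ we also use the coordinates
\[
\eta=\log y,\qquad t=\tan\theta,\qquad \zeta=-\log t.
\]
A large positive $\zeta$ means that $u$ is almost aligned with $x$. When $q\ne0$, the planar map, which we denote by $\Phi$, reads
\begin{equation}\label{eq:log}
\eta'=\eta+\log\lambda,\qquad \zeta'=\zeta+\log\frac p{|q|}.
\end{equation}

\subsection{The logistic map}
On the axis $\theta=0$ we have $y'=L(y)$ for $0<y<\mu$. Assume $a>3$. Then the maximum $\mu^2/4$ of $L$ exceeds $\mu$, so orbits can leave $(0,\mu)$. Following the classical case $\mu=4$ \cite{UvN}, we use the weights
\[
w(y)=\frac1{\sqrt{y(\mu-y)}}\ \text{ on }(0,\mu),\qquad
w_1(y)=\frac1{\sqrt{y(\mu^2/4-y)}}\ \text{ on }(0,\mu^2/4).
\]
Both are integrable. Since $(\mu-2y)^2=\mu^2-4L(y)$, and $(\mu-y)/(\mu^2/4-y)$ decreases on $(0,\mu)$, we have
\begin{equation}\label{eq:weights}
\frac{w(y)}{|\mu-2y|}=\frac12\,w_1(L(y)),\qquad w_1\le\rho\,w\ \text{ on }(0,\mu),\qquad \rho:=\frac2{\sqrt\mu}<1.
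\end{equation}
Let $\mathcal B_\delta$ be the open $\delta$-neighborhood of $\{1,\mu/2,\mu\}$, and let $N_\delta=\lceil\log\delta/\log\rho\rceil$.

\begin{definition}[Regular points]\label{def:regular}
A point $y\in(0,\frac14]$ is \emph{$\delta$-regular} if there is $N\le N_\delta$ such that $L^i(y)\in(0,\mu)$ for $i<N$, $L^N(y)>\mu$, and $L^i(y)\notin\mathcal B_{2\delta}$ for $i\le N$.
\end{definition}

\begin{lemma}\label{lem:regular}
Let $a>3$. For small $\delta$, the points of $(0,\frac14]$ that are not $\delta$-regular form a set of Lebesgue measure at most $C\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, $L$ sends $w\,\rd y$ to $w_1\,\rd y$. For $k\ge1$, restrict Lebesgue measure to those $y\in(0,\frac14]$ with $L^i(y)\in(0,\mu)$ for all $i<k$. By induction, its image under $L^k$ has density at most $C\rho^{k-1}w_1$. Hence the points that have not left $(0,\mu)$ by time $N_\delta$ have measure at most $C\rho^{N_\delta}\le C\delta$. Moreover, $w_1\le C$ on $\mathcal B_{2\delta}$, and this set misses $(0,\frac14]$. So the points that enter $\mathcal B_{2\delta}$ no later than their exit time have measure at most $C\delta\sum_{k\ge1}\rho^{k-1}\le C\delta$.
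\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}[Capture above the threshold]\label{thm:main}
Let $r=1$ and $n\ge2$, let $X\in\M_1$ have nonzero eigenvalue $d$, and assume $\alpha d>3$. Then the set of $Z_0\in\M_1$ whose orbit under \eqref{eq:RGD} is captured by $Z_\#=0$ has positive measure. Moreover, the probability of capture tends to one in each of the following limits, with $\alpha$ and $d$ fixed.
\begin{enumerate}[label=(\arabic*)]
\item $Z_0=\epsilon W$ and $\epsilon\to0$, where the random matrix $W$ has a fixed density on $\M_1$.
\item $Z_0=\sigma uu^*$ and $n\to\infty$, where $u$ is uniform on the unit sphere of $\F^n$, and $\sigma$ is independent of $u$ and has a fixed density on $(1/\alpha,\infty)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Warm starts in any rank]\label{cor:rank}
Let $2\le r<n$, and let $X=\sum_{i=1}^rd_iu_iu_i^*$ be an eigenvalue decomposition with $d_1\ge\dots\ge d_r>0$. Assume $\alpha d_r>3$ and $\alpha d_{r-1}\ge(1+\alpha d_r)^2/4$. Let $Z_\#=\sum_{i<r}d_iu_iu_i^*$ and $Z_0=Z_\#+\epsilon W$, where $W$ has a fixed density on the rank-one SPSD matrices with range in $\ker Z_\#$. Then the probability that the orbit is captured by $Z_\#$ tends to one as $\epsilon\to0$.
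\end{corollary}

\begin{remark}
A constant $\alpha$ as in Corollary \ref{cor:rank} exists whenever $d_{r-1}>\frac43d_r$. The initialization models a rank increase after the best rank-$(r-1)$ approximation has been found. Unlike those in Theorem \ref{thm:main}, it is concentrated on a null set of the manifold.
\end{remark}

Throughout this section $a>3$. We cut the orbit into rounds. Each round consists of an \emph{excursion} along the axis, a one-step \emph{collapse} as in Example \ref{ex:main}, and an \emph{escape} from $Z_\#$. For each of the three we estimate both the orbit and the change in the density of its law. We start with the escape.

\subsection{Escape from the spurious point}

\begin{lemma}[Monotonicity]\label{lem:mono}
There is $y_\circ\in(0,\frac1{4\mu}]$, depending only on $a$, such that $\Phi$ is injective on the half-plane $\mathcal H=\{(\eta,\zeta):y\le y_\circ\}$. On $\mathcal H$, its Jacobian $J$ in the coordinates $(\eta,\zeta)$ has nonnegative entries and satisfies
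\[
J_{11}\ge c,\qquad \det J\ge c,\qquad J=\mathrm{Id}+O(y+AB).
\]
\end{lemma}

\begin{proof}
Let $y\le\frac14$. By \eqref{eq:ident}, $\frac34\le q\le\lambda\le\mu$. Put
\[
S=\lambda+AB/\lambda=1-y+A+2AB/\lambda\in[\tfrac34,C].
\]
Differentiating \eqref{eq:char}, with $B=a-A$, gives $\partial_y\lambda=-\lambda/S$ and $\partial_A\lambda=(q+B)/S$. Also $\partial_\zeta A=2AB/a$ and $\zeta'=\zeta+\log(1+a/q)$. Using \eqref{eq:ident} we find
\[
J=\frac1S\begin{pmatrix}
S-y&\dfrac{2AB(q+B)}{a\lambda}\\[10pt]
\dfrac{ay}{1-y+B}&\ 1-y+A+\dfrac{2AB}{1-y+B}
\end{pmatrix}.
\]
All entries are nonnegative, the diagonal entries are at least $c$, and $J=\mathrm{Id}+O(y+AB)$. Furthermore $J_{12}\le C$ and $J_{21}\le Cy$. For small $y_\circ$, this gives $\det J\ge c$ on $\mathcal H$, and injectivity follows from Lemma \ref{lem:inj}.
\end{proof}

Fix this $y_\circ$, and define
\[
I=(y_\circ,\mu y_\circ]\subset(0,\tfrac14],\qquad
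\mathcal E_m=\{(\eta,\zeta):\ m\le-\eta\le7m,\ |\zeta|\le7m\}.
\]

\begin{lemma}[Escape]\label{lem:escape}
Let $m$ be large. For an orbit starting at $(\eta_0,\zeta_0)\in\mathcal E_m$, let $k$ be the first time with $y_k>y_\circ$, and set $G(\eta_0,\zeta_0)=(y_k,\zeta_k)$.
\begin{enumerate}[label=(\arabic*)]
\item We have $cm\le k\le Cm$, $y_k\in I$, $\sum_{i\le k}y_i\le C$, and $\zeta_k=-\log(y_0\sin\theta_0)+O(1)$.
\item $G$ sends the measure $\rd\eta\,\rd\zeta$ on $\mathcal E_m$ to a measure bounded by $Cm\,\rd y\,\rd\zeta$.
\item Let $s\mapsto(\eta(s),\zeta(s))$ be a $C^1$ curve in $\mathcal E_m$, defined on an interval, with $\dot\eta\ge1$ and $\dot\zeta\ge0$. Then the first component of $G$ sends $\rd s$ to a measure bounded by $Cm\,\rd y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In $\mathcal H$, each step increases $\zeta$ by $\log(1+a/q)\ge\log(1+a/\mu)$. Since $AB\le a^2e^{-2|\zeta|}$, it follows that $\sum_{i<k}A_iB_i\le C$.

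There are at most $Cm$ initial steps with $\zeta_i<0$. During these steps,
\[
1-y_i\le\lambda_i\le1+CA_i\le1+Ce^{2\zeta_i}.
\]
The upper bound gives $y_i\le Cy_0\le Ce^{-m}$. So the orbit stays in $\mathcal H$, and these $y_i$ add up to at most $Cme^{-m}$. The lower bound then gives $y_i\ge cy_0$.

Once $\zeta_i\ge0$, we have $A_i\ge a/2$, and hence $2\le\lambda_i\le\mu$ until the orbit leaves $\mathcal H$. This proves the claims on $k$, $y_k$ and $\sum y_i$. In particular,
\begin{equation}\label{eq:sum}
\sum_{i<k}(y_i+A_iB_i)\le C.
\end{equation}
By \eqref{eq:map}, one step multiplies $y\sin\theta$ by $q\,(1+AB/\lambda^2)^{-1/2}$. This factor is at least $c$ and equals $1+O(y+AB)$. By \eqref{eq:sum}, the product of these factors lies in $[c,C]$. As $y_k\in I$, the ratio $\sin\theta_k/(y_0\sin\theta_0)$ lies in $[c,C]$. Thus $\theta_k$ is small, and the formula for $\zeta_k$ follows.

(2) Consider the points of $\mathcal E_m$ with a given exit time $k$. On this set $\Phi^k$ is injective by Lemma \ref{lem:mono}. Its Jacobian determinant is at least $c$, by the same lemma and \eqref{eq:sum}. We sum over the at most $Cm$ values of $k$, and use $\rd\eta\le\rd y/y_\circ$ on $I$.

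(3) The set $\mathcal H$ is convex, $J$ is nonnegative and $J_{11}>0$. Therefore, if two points of $\mathcal H$ satisfy $\eta<\tilde\eta$ and $\zeta\le\tilde\zeta$, so do their images. Hence $s\mapsto\eta_k(s)$ is injective on the set of parameters with exit time $k$. By nonnegativity, its derivative is at least the product of the entries $J_{11}$ along the orbit, which is at least $c$ by \eqref{eq:sum}. We again sum over $k$.
\end{proof}

\subsection{Excursion along the axis}

\begin{lemma}[Expansion near the axis]\label{lem:axis}
Let $\delta$ be small. Suppose that $0<y\le\mu^2/4$, $|y-1|\ge\delta$, $|y-\mu|\ge\delta$ and $0<t\le\delta^4$. Then
\begin{align}
y'&=L(y)\,e^{E_1}, & \zeta'&=\zeta+\log\frac{\mu-y}{|1-y|}+E_2 &&\text{if }y<\mu,\label{eq:below}\\
\eta'&=-2\zeta+\log\frac{a^2y}{y-\mu}+E_1, & \zeta'&=-\zeta+\log\frac{y-1}{y-\mu}+E_2 &&\text{if }y>\mu,\label{eq:above}
\end{align}
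where $|E_i|+|\partial_yE_i|+|\partial_\zeta E_i|\le Ct$.
\end{lemma}

\begin{proof}
Fix such a point $(\hat y,\hat t)$. Regard $y$ and $\tau=t^2$ as complex variables with $|y-\hat y|\le\delta/2$ and $|\tau|\le2\hat t^{\,2}$. Then $B=a\tau/(1+\tau)$, and both $\xi:=\mu-y$ and $1-y$ have modulus at least $\delta/2$. Write $g\simeq h$ if $g/h$ extends to a holomorphic function of the form $1+O(\hat t^{\,2}/\delta^2)$ on this polydisc. The roots of \eqref{eq:char} are
\[
\frac{\xi-B}2\left(1\pm\sqrt{1+\frac{4AB}{(\xi-B)^2}}\right),
\]
so one of them is $\simeq\xi$ and the other is $\simeq-a^2\tau/\xi$.

If $\hat y<\mu$, then $\lambda$ is the first root. Hence $p\simeq\xi$, and $q\simeq1-y$ by \eqref{eq:ident}. If $\hat y>\mu$, then $\lambda$ is the second root. Hence $q\simeq-a$ and
\[
p\simeq a\tau\Big(\frac a{y-\mu}+1\Big)=a\tau\,\frac{y-1}{y-\mu}.
\]
Substituting in \eqref{eq:log} gives the stated formulas, with holomorphic errors of size $O(\hat t^{\,2}/\delta^2)$. By Cauchy's estimates, their derivatives $\partial_y$ and $\partial_\zeta=-2\tau\partial_\tau$ at the given point are $O(\hat t^{\,2}/\delta^3)=O(\hat t)$.
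\end{proof}

\begin{lemma}[Excursion]\label{lem:exc}
There is $\gamma\ge4$, depending only on $a$, such that the following holds for small $\delta$. Let $\mathcal R_\delta$ be the set of $(y_0,\zeta_0)$ such that $y_0\in I$ is $\delta$-regular and $t_0\le\delta^\gamma$. Let $N=N(y_0)$ be as in Definition \ref{def:regular}.
\begin{enumerate}[label=(\arabic*)]
\item On $\mathcal R_\delta$ we have $y_i<\mu$ for $i<N$, $\ \mu+\delta\le y_N\le\mu^2/4-\delta^2$, and $\zeta_N=\zeta_0+O(1)$.
\item The map $(y_0,\zeta_0)\mapsto(y_N,\zeta_N)$ sends $\rd y\,\rd\zeta$ on $\mathcal R_\delta$ to a measure bounded by $Cw_1(y)\,\rd y\,\rd\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\bar y_i=L^i(y_0)$. Since $L\ge2\delta$ on $[2\delta,\mu-2\delta]$, regularity gives $\bar y_i\in[2\delta,\mu-2\delta]$ for $i<N$, and $\mu+2\delta\le\bar y_N\le\mu^2/4-4\delta^2$. We claim that
\begin{equation}\label{eq:shadow}
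|y_i-\bar y_i|\le\delta^3\quad\text{and}\quad 0<t_i\le\delta^4\qquad(0\le i\le N).
\end{equation}
Suppose that this holds up to some $i<N$. For $j\le i$, formula \eqref{eq:below} gives
\begin{equation}\label{eq:yt}
y_{j+1}t_{j+1}=|1-y_j|\,e^{O(t_j)}\,y_jt_j\le\mu\,y_jt_j,\qquad
|y_{j+1}-\bar y_{j+1}|\le\mu|y_j-\bar y_j|+Ct_j.
\end{equation}
Hence $t_j\le\mu^jt_0/\delta$ for $j\le i$, and $|y_{i+1}-\bar y_{i+1}|\le CN_\delta\mu^{N_\delta}t_0/\delta$. As $N_\delta\mu^{N_\delta}\le\delta^{-C}$, the last quantity is at most $\delta^3$ if $\gamma$ is large. Then $y_{i+1}\ge\delta$, and $t_{i+1}\le\mu^{i+1}t_0/\delta\le\delta^4$. This proves \eqref{eq:shadow}, and with it the bounds on $y_i$ and $y_N$.

The identity $a-L(y)=(1-y)(a-y)$, together with \eqref{eq:shadow} and \eqref{eq:yt}, now gives
\[
\frac{y_Nt_N}{y_0t_0}=e^{O(N\delta^2)}\prod_{i<N}|1-\bar y_i|=e^{O(N\delta^2)}\,\frac{\bar y_N-a}{a-y_0}\in[c,C].
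\]
Therefore $\zeta_N=\zeta_0+O(1)$.

(2) Before time $N$, the orbit lies in
\[
\mathcal G=\{(y,\zeta):\ y\in[\delta,\mu-\delta]\setminus\mathcal B_\delta,\ t\le\delta^4\}.
\]
This set consists of three half-strips, lying over $[\delta,1-\delta]$, $[1+\delta,\frac\mu2-\delta]$ and $[\frac\mu2+\delta,\mu-\delta]$. By \eqref{eq:below}, the Jacobian of $\Phi$ on $\mathcal G$, in the coordinates $(y,\zeta)$, is
\[
\begin{pmatrix}\mu-2y+O(\delta^4)&O(\delta^4)\\ O(1/\delta)&1+O(\delta^4)\end{pmatrix},\qquad\text{where }|\mu-2y|\ge2\delta.
\]
Its determinant is $(\mu-2y)(1+O(\delta^2))$, and $\Phi$ is injective on each half-strip by Lemma \ref{lem:inj}. Since $L(1)=a$ and $L$ has slope $\mu-2>0$ at $1$, we have $y'<a$ on the first half-strip and $y'>a$ on the second. So every point has at most two preimages in $\mathcal G$.

On $\mathcal G$ we have $\mu^2/4-L(y)\ge\delta^2$ and $y'=L(y)(1+O(\delta^4))$, so $w_1(L(y))=w_1(y')(1+O(\delta^2))$. By \eqref{eq:weights}, $\Phi$ sends $w\,\rd y\,\rd\zeta$ on $\mathcal G$ to a measure with density at most $(1+C\delta^2)w_1$. On $\{y<\mu\}$ this is at most $\rho_1w$, where $\rho_1=(1+\rho)/2<1$. By induction, the points with a given value of $N$ contribute a density of at most $C\rho_1^{N-1}w_1$. Summing over $N$ completes the proof.
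\end{proof}

\subsection{Collapse onto the spurious point}

\begin{lemma}[Collapse]\label{lem:collapse}
For small $\delta$, the map $(y,\zeta)\mapsto(\eta',\zeta')$ is injective on $\{\mu+\delta\le y\le\mu^2/4,\ t\le\delta^4\}$. On this set its Jacobian determinant has modulus at least $c$, and $\partial_\zeta\eta'\le-1$, $\partial_\zeta\zeta'\le0$.
\end{lemma}

\begin{proof}
The last two inequalities are immediate from \eqref{eq:above}. Consider $F=(2\zeta'-\eta',\zeta')$, which differs from $(\eta',\zeta')$ by a linear map of determinant $-1$. We have
\[
F_1=\log\frac{(y-1)^2}{a^2y(y-\mu)}+2E_2-E_1.
\]
By the convexity of $1/y$, and because $\mu/2>1$,
\[
\partial_yF_1=\frac2{y-1}-\frac1y-\frac1{y-\mu}+O(\delta^4)\le\frac2{y-1}-\frac2{y-\mu/2}+O(\delta^4)\le-c.
\]
Also $\partial_\zeta F_1=O(\delta^4)$, $\partial_yF_2=O(1/\delta)$ and $\partial_\zeta F_2=-1+O(\delta^4)$. The bound on the determinant follows, and Lemma \ref{lem:inj} gives injectivity.
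\end{proof}

\subsection{Infinitely many returns}

\begin{lemma}[Returns]\label{lem:returns}
Let $\ell$ be large, and let $\nu$ be a measure on $I\times[\ell,2\ell]$ bounded by $D\,\rd y\,\rd\zeta$. Outside a set of $\nu$-measure at most $De^{-\sqrt\ell/20}$, every initial state has an orbit that is captured by $0$ and satisfies $y_k\le\mu^2/4$ for all $k$.
\end{lemma}

\begin{proof}
For $j\ge0$ set
\[
\kappa=\tfrac53,\qquad \ell_j=2^j\ell,\qquad \delta_j=\exp(-\kappa^j\sqrt\ell\,).
\]
Note that $\log(1/\delta_j)\le\ell_j/\sqrt\ell$. This makes all requirements on $\ell$ below uniform in $j$.

\smallskip
\noindent\textbf{Step 1: Construct the rounds.}
Round $j$ starts at a state $(y^{(j)},\zeta^{(j)})$ with
\begin{equation}\label{eq:round}
y^{(j)}\in I,\qquad \tfrac34\ell_j\le\zeta^{(j)}\le\tfrac94\ell_j.
\end{equation}
For $j=0$ this is the initial state. If $y^{(j)}$ is not $\delta_j$-regular, we discard the orbit. Otherwise Lemma \ref{lem:exc} applies, since $e^{-3\ell_j/4}\le\delta_j^\gamma$. After at most $C\kappa^j\sqrt\ell$ steps, the orbit reaches
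\[
\mathcal C_j=[\mu+\delta_j,\ \mu^2/4-\delta_j^2]\times[\tfrac23\ell_j,\ 3\ell_j],
\]
with $\zeta=\zeta^{(j)}+O(1)$. On all of $\mathcal C_j$ we have $t\le\delta_j^4$, and \eqref{eq:above} gives
\begin{equation}\label{eq:fall}
\eta'=-2\zeta+O(\kappa^j\sqrt\ell\,),\qquad \zeta'=-\zeta+O(\kappa^j\sqrt\ell\,)\le-\tfrac12\ell_j.
\end{equation}
In particular $\Phi(\mathcal C_j)\subset\mathcal E_{\ell_j}$, and $\sin\theta'\ge1/\sqrt2$. We let round $j+1$ start at the exit state given by Lemma \ref{lem:escape}. Then $y^{(j+1)}\in I$ and $\zeta^{(j+1)}=2\zeta^{(j)}+O(\kappa^j\sqrt\ell\,)$. Since $\kappa<2$, summing these errors gives
\[
|2^{-(j+1)}\zeta^{(j+1)}-\zeta^{(0)}|\le C\sqrt\ell\le\ell/4.
\]
So \eqref{eq:round} holds for $j+1$.

\smallskip
\noindent\textbf{Step 2: Bound the discarded mass.}
Restrict $\nu$ to the orbits that reach round $j$, and let $\nu_j$ be its image under $(y^{(j)},\zeta^{(j)})$. We construct bounds $D_j$ for the density of $\nu_j$, and $M_j$ for the density of its $y$-marginal. We can take $D_0=D$ and $M_0=\ell D$.

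By Lemma \ref{lem:exc}(2), the orbits not discarded in round $j$ arrive in $\mathcal C_j$ with a distribution bounded by
\begin{equation}\label{eq:arrive}
CD_j\,w_1(y)\,\rd y\,\rd\zeta.
\end{equation}
We push this bound forward by $G\circ\Phi$ in two ways. First, $w_1\le C/\delta_j$ on $\mathcal C_j$. By Lemmas \ref{lem:collapse} and \ref{lem:escape}(2), we can take
\[
D_{j+1}=C\ell_jD_j/\delta_j.
\]
Second, fix $y$ and consider the curve $s\mapsto\Phi(y,-s)$, where $-s\in[\frac23\ell_j,3\ell_j]$. By Lemma \ref{lem:collapse}, it satisfies the hypotheses of Lemma \ref{lem:escape}(3). We apply that estimate for each $y$ and then integrate \eqref{eq:arrive} in $y$. Since $w_1$ is integrable, we can take
\[
M_{j+1}=C\ell_jD_j.
\]
The factor $1/\delta_j$ is absent from the second bound. This is the delay of one round mentioned in the introduction.

Because $\sum_{i\le j-2}\kappa^i\le\kappa^{j-1}/(\kappa-1)=\frac9{10}\kappa^j$, the two recursions give
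\[
M_j\le D\,(C\ell_j)^{j+1}\prod_{0\le i\le j-2}\delta_i^{-1}\le D\,(C\ell_j)^{j+1}\delta_j^{-9/10}.
\]
Whether an orbit is discarded in round $j$ depends only on $y^{(j)}$. By Lemma \ref{lem:regular}, the mass discarded in that round is at most $CM_j\delta_j\le D\,(C\ell_j)^{j+1}\delta_j^{1/10}$. For large $\ell$ we have
\[
(j+1)\log(2C\ell_j)\le\tfrac1{20}\kappa^j\sqrt\ell\qquad\text{for all }j\ge0.
\]
Hence the total discarded mass is at most $D\sum_{j\ge0}2^{-j-1}\delta_j^{1/20}\le De^{-\sqrt\ell/20}$.

\smallskip
\noindent\textbf{Step 3: Verify capture.}
Consider an orbit that is never discarded. By construction $0<\theta_k<\frac\pi2$ and $0<y_k\le\mu^2/4$ for all $k$, so it is bounded and remains in $\M_1$. By Step 1 and Lemma \ref{lem:escape}(1), round $j$ lasts between $c\ell_j$ and $C\ell_j$ steps, and the sum of $y_k$ over this round is at most $C\kappa^j\sqrt\ell$.

Suppose that time $K$ falls in round $j\ge1$. Then $c\ell_j\le K\le C\ell_j$, and
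\[
\sum_{k<K}y_k\le C\kappa^j\sqrt\ell\le C\sqrt\ell\,(K/\ell)^{\log_2\kappa}.
\]
As $\|Z_k\|_F=y_k/\alpha$ and $\log_2\frac53<\frac34$, this proves (C1).

Just after the collapse in round $j-1$, \eqref{eq:fall} gives $y\le e^{-\ell_{j-1}}$ and $\cos\theta\le e^{\zeta}\le e^{-\ell_{j-1}/2}$. Since $\|\grad f(Z)\|_F\le\sigma+\sqrt2\,d\cos\theta$, this proves (C2). The finitely many $K$ in round $0$ are absorbed in $C_0$. Finally, every round contains an iterate with $y>\mu$, that is, $\|Z\|_F>d+1/\alpha$. This proves (C3).
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix $\beta>0$. In this proof the constants may also depend on $\beta$ and on the fixed densities, but not on $\epsilon$ in (1) or on $n$ in (2). Capture is unaffected by finitely many initial iterates in $\M_1$.

(1) The map $Z\mapsto(\eta,\zeta)$ is a submersion on $\{0<\theta<\frac\pi2\}$, which has full measure in $\M_1$. So the coordinates $(\eta,\zeta)$ of $W$ have a density on $\R^2$. After removing an event of probability at most $\beta$, this density is bounded and compactly supported. Replacing $W$ by $\epsilon W$ translates $\eta$ by $\log\epsilon$.

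Let $\ell=\frac23\log(1/\epsilon)$. For small $\epsilon$, the translated measure is supported in $\mathcal E_\ell$. By Lemma \ref{lem:escape}, its image under $G$ has density at most $C\ell$, and is supported where $y\in I$ and $\zeta=\frac32\ell+O(1)\in[\ell,2\ell]$. By Lemma \ref{lem:returns}, the probability of not being captured is at most
\begin{equation}\label{eq:final}
\beta+C\ell e^{-\sqrt\ell/20}.
\end{equation}
We let $\epsilon\to0$ and then $\beta\to0$. Since $\epsilon W$ has a density, this also shows that the captured set has positive measure.

(2) The variable $\zeta_0$ has the law of $\log|g_1|-\log\|(g_2,\dots,g_n)\|$, where the $g_i$ are independent standard Gaussians in $\F$. Its density is therefore bounded by the maximum of the density of $\log|g_1|$, and $\zeta_0+\frac12\log n$ is tight. After removing an event of probability at most $\beta$, we may assume that $(y_0,\zeta_0)$ has density at most $C$, that $\zeta_0=-\frac12\log n+O(1)$, and that $y_0$ lies in one of two fixed compact intervals, contained in $(1,\mu)$ and $(\mu,\infty)$.

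Put $\tau=e^{2\zeta}$, so that $A=a\tau/(1+\tau)$. For $y>1$ and $\tau=0$, the root $\lambda=0$ of \eqref{eq:char} is simple. Thus, on the two intervals and up to analytic factors $1+O(\tau)$,
\[
\lambda=\frac{a^2\tau}{y-1},\qquad p=a,\qquad q=a\tau\,\frac{\mu-y}{y-1}.
\]
The first step is therefore
\[
\eta'=2\zeta+\log\frac{a^2y}{y-1}+O(1/n),\qquad
\zeta'=-\zeta+\log\frac{y-1}{|\mu-y|}+O(1/n),
\]
where the errors are also $O(1/n)$ in $C^1$. Up to these errors, $\eta'+2\zeta'$ is a function of $y$ alone, with derivative
\[
\frac1y+\frac1{y-1}-\frac2{y-\mu}.
\]
This is positive on $(1,\mu)$ and negative on $(\mu,\infty)$. We apply Lemma \ref{lem:inj} to $(\eta'+2\zeta',\zeta')$. For large $n$, the first step is injective over each of the two intervals, and its Jacobian determinant has modulus at least $c$.

Hence $(\eta_1,\zeta_1)$ has density at most $C$, with $\eta_1=-\log n+O(1)$ and $\zeta_1=\frac12\log n+O(1)$. These states lie in $\mathcal E_\ell$ for $\ell=\frac9{10}\log n$. Their images under $G$ have density at most $C\ell$ and satisfy $\zeta=\frac32\log n+O(1)\in[\ell,2\ell]$. Lemma \ref{lem:returns} gives \eqref{eq:final} again, and we conclude as before.
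\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Let $Z=Z_\#+V$, where $V$ is SPSD of rank one, has range in $\ker Z_\#$, and satisfies $\|V\|_F\le d_{r-1}$. Then $\sigma_r(Z)=\|V\|_F$. The gradient $\grad f(Z)$ is supported on $\ker Z_\#$, where it equals the gradient at $V$ of the rank-one problem with ground truth $d_ru_ru_r^*$. Taking the positive part respects the block structure. So $Z'=Z_\#+V'$, where $V'$ is the next iterate of the rank-one problem in dimension $n-r+1\ge2$.

The captured orbits obtained in the proof of Theorem \ref{thm:main}(1) satisfy $\alpha\|V_k\|_F\le(1+\alpha d_r)^2/4\le\alpha d_{r-1}$ for all $k$. Along these orbits the reduction therefore holds at every step.
\end{proof}

\section{Main result below the threshold}\label{sec:sub}
We now show that the constant $3$ in Theorem \ref{thm:main} cannot be lowered. The argument is deterministic and covers initial points of any size.

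\begin{theorem}[Permanent escape below the threshold]\label{thm:sub}
Let $r=1$, $n\ge2$ and $0<\alpha d<3$. There is $c_*>0$, depending only on $\alpha d$, with the following property. For every $Z_0\in\M_1$ whose range is neither equal nor orthogonal to that of $X$, the orbit under \eqref{eq:RGD} remains in $\M_1$ and
\[
\liminf_{k\to\infty}\|Z_k\|_F\ge c_*d.
\]
\end{theorem}

\begin{proof}
The root $\lambda$ is a continuous function of $(y,A)\in[0,\infty)\times[0,a]$. It vanishes exactly on
\[
\mathcal D=\{A=0,\ y\ge1\}\cup\{B=0,\ y\ge\mu\}.
\]
We first show that one step moves every state with $\lambda>0$ into a compact set that misses $\mathcal D$. By \eqref{eq:char}, $y'=y\lambda$ can be written in three ways:
\begin{equation}\label{eq:three}
y'=\lambda(1-\lambda)+Ap=\lambda(1+A-\lambda)+AB=A(1+B)+q(1-\lambda).
\end{equation}
Since $\lambda^2+AB\le(\lambda+A)p$, formula \eqref{eq:map} gives
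\begin{equation}\label{eq:Agrow}
A'\ge A\,\frac{\lambda+B}{\lambda+A}\ge\frac{Ap}{2\mu}.
\end{equation}
The first expression in \eqref{eq:three} then yields $y'\le\frac14+2\mu A'$. The other two yield $y'\le\mu^2/4+\mu\min(B,|q|)$. Moreover, $\min(B,|q|)^3\le Bq^2\le2\mu^2B'$ by \eqref{eq:map}. So $(y',A')$ lies in the compact set
\[
\mathcal K=\Big\{(y,A):\ 0\le A\le a,\ \ 0\le y\le\min\big(\tfrac14+2\mu A,\ \tfrac14\mu^2+2\mu^2(a-A)^{1/3}\big)\Big\}.
\]
Because $a<3$, we have $\mu^2/4<\mu$, and so $\mathcal K\cap\mathcal D=\emptyset$. Hence $\lambda\ge\lambda_*$ on $\mathcal K$ for some $\lambda_*\in(0,1]$.

The initial state has $AB>0$, and therefore $\lambda>0$. By induction, for all $k\ge1$ we have $Z_k\in\M_1$, $A_k>0$ and $(y_k,A_k)\in\mathcal K$.

By \eqref{eq:Agrow}, the ratio $A_{k+1}/A_k$ is at least $\lambda_*/(2\mu)$ for all $k\ge1$, and at least $1+a/(6\mu)$ when $A_k\le a/3$. So $A_k$ exceeds $a/3$ at some time $k\ge1$, and afterwards it never falls below $A_*:=a\lambda_*/(6\mu)$.

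From then on, the ratio $y_{k+1}/y_k=\lambda_k$ is always at least $\lambda_*$, and it is at least $1+A_k-y_k\ge1+A_*/2$ when $y_k\le A_*/2$. The same reasoning gives $y_k\ge\lambda_*A_*/2$ for all large $k$. Since $\|Z_k\|_F=d\,y_k/a$, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}
For rank one, the escape result of \cite{HLZ} can be strengthened to a uniform asymptotic distance from the boundary when $\alpha d<3$. When $\alpha d>3$, it cannot even be extended to time averages. By (C2), captured orbits also pass every gradient-norm stopping test at points next to $Z_\#$. The rescaling makes the dynamics near $Z_\#$ hyperbolic, but whether an escape is final depends on the overshoot of the logistic map far from $Z_\#$, which a local analysis does not see.

Our results have the following limits. They concern the iteration \eqref{eq:RGD}, and say nothing against the gradient flow or small constant steps. The derivative of the iteration at $X$ is $(1-\alpha d)\,\mathrm{Id}$, so capture occurs only where $X$ is already unstable. We do not treat $\alpha d=3$, and we do not claim that capture has probability exactly one for a fixed initial law. The exponent $\frac34$ is not optimal: the proof of Lemma \ref{lem:returns} needs only $\kappa<2$ and $\kappa(\kappa-1)>1$, so any exponent above $\log_2\frac{1+\sqrt5}2\approx0.694$ works.

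The main open case is $r\ge2$ with an initialization that has a density on $\M_r$. Along the ray through $X$, the iteration is again the logistic map, with $a=\alpha\sigma_r(X)$. However, after a collapse the $r$ eigenvalues may live on different scales, and we have no counterpart of Lemma \ref{lem:mono} in that situation.

\begin{thebibliography}{99}\small

\bibitem{Ash} P.~Ashwin. Cycles homoclinic to chaotic sets; robustness and resonance. \emph{Chaos}, 7, 1997.

\bibitem{BC} M.~Benedicks and L.~Carleson. On iterations of $1-ax^2$ on $(-1,1)$. \emph{Annals of Mathematics}, 122, 1985.

\bibitem{Chen} X.~Chen, K.~Balasubramanian, P.~Ghosal, and B.~Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem{Del} M.~Dellnitz, M.~Field, M.~Golubitsky, A.~Hohmann, and J.~Ma. Cycling chaos. \emph{International Journal of Bifurcation and Chaos}, 5, 1995.

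\bibitem{GN} D.~Gale and H.~Nikaid\^o. The Jacobian matrix and global univalence of mappings. \emph{Mathematische Annalen}, 159, 1965.

\bibitem{Gau} A.~Gaunersdorfer. Time averages for heteroclinic attractors. \emph{SIAM Journal on Applied Mathematics}, 52, 1992.

\bibitem{HLZfast} T.~Y. Hou, Z.~Li, and Z.~Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467.

\bibitem{HLZ} T.~Y. Hou, Z.~Li, and Z.~Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207.

\bibitem{HK} F.~Hofbauer and G.~Keller. Quadratic maps without asymptotic measure. \emph{Communications in Mathematical Physics}, 127, 1990.

\bibitem{Jak} M.~V. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. \emph{Communications in Mathematical Physics}, 81, 1981.

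\bibitem{Lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent converges to minimizers. arXiv:1602.04915.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. arXiv:2107.03877.

\bibitem{LM} S.~Liang and G.~Mont\'ufar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351.

\bibitem{MB25} A.-A. Mu\c{s}at and N.~Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

\bibitem{MB26} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

\bibitem{OGA} G.~Olikier, K.~A. Gallivan, and P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962.

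\bibitem{UvN} S.~M. Ulam and J.~von Neumann. On combination of stochastic and deterministic processes. \emph{Bulletin of the American Mathematical Society}, 53, 1947.

\bibitem{Ziyin} L.~Ziyin, B.~Li, J.~B. Simon, and M.~Ueda. SGD can converge to local maxima. In \emph{International Conference on Learning Representations}, 2022.

\end{thebibliography}

\appendix
\section{Auxiliary lemma}
The following is an elementary case of the univalence criteria in \cite{GN}.

\begin{lemma}[Injectivity]\label{lem:inj}
Let $F=(F_1,F_2)$ be $C^1$ on a neighborhood of a convex set $\Omega\subset\R^2$. If
\[
\inf_\Omega|\partial_1F_1|\cdot\inf_\Omega|\partial_2F_2|>\sup_\Omega|\partial_2F_1|\cdot\sup_\Omega|\partial_1F_2|,
\]
then $F$ is injective on $\Omega$.
\end{lemma}

\begin{proof}
For $z,\tilde z\in\Omega$ we have $F(z)-F(\tilde z)=\bar J(z-\tilde z)$, where $\bar J$ is the average of the Jacobian over the segment between them. Each diagonal entry of the Jacobian has constant sign on $\Omega$, so $|\bar J_{11}\bar J_{22}|>|\bar J_{12}\bar J_{21}|$. Hence $\bar J$ is invertible.
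\end{proof}

\end{document}
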